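\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\bmat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{Mechanical normal form by adding inputs:\\ a corrected criterion with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a corrected version of the mechanical normal form theorem of Mayet and Kammermeier. A real linear time-invariant system $(\vec{A},\vec{B})$ with $2m$ states and $p\leq m$ independent inputs can be brought to second order form by a state transformation if and only if $\rk[\vec{B},\vec{A}\vec{B}]=2p$ and $\rk[\vec{A}-\lambda\vec{I},\vec{B}]\geq m+p$ for all real $\lambda$. The correction is unavoidable: examples with four states show that the original criterion is neither sufficient nor necessary. The proof adds fictitious inputs one at a time and needs no canonical form.
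\end{abstract}

\section{Introduction}
Which realization of a linear system is the most useful one depends on the task at hand. For a model of mechanical origin the natural states are positions and velocities, and the inputs act on the accelerations only. Identification and order reduction usually return a first order model in which this structure is no longer visible. One then wants to know whether a change of state coordinates can restore it.

\citet{salimbahrami2004} answered this question for controllable single-input single-output systems of even order with vanishing first Markov parameter, by means of the controller canonical form. \citet[Thm.~2.1]{mayet2021} stated a criterion for several inputs without assuming controllability. Their derivation uses two singular value decompositions, a real Jordan form, four cases of Jordan blocks, a separate treatment of zero eigenvalues and a final normalizing transformation. Without inputs the problem amounts to finding a half-dimensional subspace $\mathcal{V}$ with $\mathcal{V}\oplus\vec{A}\mathcal{V}=\R^n$, and it is settled by the work of \citet{barria1984} and \citet{sourour1986} on anti-invariant subspaces. \citet{knueppel2003} treat higher powers of $\vec{A}$, and \citet{aggarwal2021} describe the link with block companion matrices. Appending columns to an input matrix is the subject of \citet{baragana1990}. Such problems are covered by general completion theorems for matrix pencils, which are formulated in terms of Kronecker invariants and generalized majorization \citep[see][Sec.~2.2]{amparan2023}.

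The theorem of \citet{mayet2021} cannot be proved as printed, because both directions of its criterion fail (App.~\ref{app:examples}). The present note keeps its hypotheses, its conclusions and its first rank condition, and replaces the second rank condition by the correct one. The systems for which the printed statement does hold are determined exactly in App.~\ref{app:relation}. The proof rests on one observation: as long as there are fewer than $n/2$ inputs, the two correct conditions survive the addition of a generic input column. With $n/2$ inputs the transformation can simply be written down.

No priority is claimed for the case without inputs, or for what can be extracted from the general completion theory. The contribution is the correction together with a direct proof, which uses none of the results above. Two of its ingredients are standard and are proved where they occur. A generic column raises the rank of the test matrix of \citet{hautus1969} wherever that rank is deficient, and two pointwise dependent linear maps, one of which has rank at least two, are proportional \citep[cf.][]{bresar1999}.

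\section{Mechanical Normal Form}\label{sec:mnf}
Consider the system
\begin{align}
\dot{\vec{x}}=\vec{A}\vec{x}+\vec{B}\vec{u}\,,\qquad \vec{y}=\vec{C}\vec{x}+\vec{D}\vec{u}\,,
\label{equ:lti}
\end{align}
with $\vec{A}\in\R^{n\times n}$, $\vec{B}\in\R^{n\times p}$, $n=2m$ and $\rk\vec{B}=p\leq m$. An invertible matrix $\vec{T}\in\R^{n\times n}$ transforms it into $(\vec{T}\vec{A}\vec{T}^{-1},\vec{T}\vec{B},\vec{C}\vec{T}^{-1},\vec{D})$. The result has \emph{second order form} if
\begin{align}
\hat{\vec{A}}=\vec{T}\vec{A}\vec{T}^{-1}=\bmat{\vec{0}&\vec{I}_m\\ \hat{\vec{A}}_{21}&\hat{\vec{A}}_{22}}
\quad\text{and}\quad
\hat{\vec{B}}=\vec{T}\vec{B}=\bmat{\vec{0}_{m\times p}\\ \hat{\vec{B}}_2}\,.
\label{equ:second}
\end{align}
The new state then consists of a vector $\vec{q}\in\R^m$ and its derivative, and $\ddot{\vec{q}}-\hat{\vec{A}}_{22}\dot{\vec{q}}-\hat{\vec{A}}_{21}\vec{q}=\hat{\vec{B}}_2\vec{u}$. If in addition $\hat{\vec{B}}=[\vec{0},\vec{I}_p]^T$, the system is in \emph{mechanical normal form}. Nothing is required of the output matrices.

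As observed by \citet{mayet2021}, every invertible matrix of the form
\begin{align}
\vec{T}=\bmat{\vec{X}^T\\ \vec{X}^T\vec{A}}\qquad\text{with}\quad \vec{X}\in\R^{n\times m},\quad \vec{X}^T\vec{B}=\vec{0}
\label{equ:T}
\end{align}
yields Eq.~\eqref{equ:second}, since $[\vec{I},\vec{0}]\,\vec{T}\vec{A}=\vec{X}^T\vec{A}=[\vec{0},\vec{I}]\,\vec{T}$ and $[\vec{I},\vec{0}]\,\vec{T}\vec{B}=\vec{0}$. It will be shown that such a matrix exists precisely when
\begin{subequations}\label{equ:cond}
\begin{align}
\rk[\vec{B},\vec{A}\vec{B}]&=2p\,,\label{equ:cond_a}\\
\rk[\vec{A}-\lambda\vec{I},\vec{B}]&\geq m+p\qquad\text{for all }\lambda\in\R\,.\label{equ:cond_b}
\end{align}
\end{subequations}

\subsection{Necessity of the Rank Conditions}\label{subsec:nec}
Both ranks are invariant under state transformations, so they may be computed from Eq.~\eqref{equ:second}, where $\rk\hat{\vec{B}}_2=p$:
\begin{align*}
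[\hat{\vec{B}},\hat{\vec{A}}\hat{\vec{B}}]=\bmat{\vec{0}&\hat{\vec{B}}_2\\ \hat{\vec{B}}_2&\hat{\vec{A}}_{22}\hat{\vec{B}}_2},
\qquad
[\hat{\vec{A}}-\lambda\vec{I},\hat{\vec{B}}]=\bmat{-\lambda\vec{I}&\vec{I}&\vec{0}\\ \hat{\vec{A}}_{21}&\hat{\vec{A}}_{22}-\lambda\vec{I}&\hat{\vec{B}}_2}.
\end{align*}
The $2p$ columns of the first matrix are independent, and so are the last $m+p$ columns of the second. This gives Eq.~\eqref{equ:cond}.

\subsection{Addition of One Input}\label{subsec:add}
Let Eq.~\eqref{equ:cond} hold with $p<m$. The claim is that there is a vector $\vec{b}\in\R^n$ for which Eq.~\eqref{equ:cond} also holds with $[\vec{b},\vec{B}]$ and $p+1$ in place of $\vec{B}$ and $p$.

The subspace $\mathcal{W}=\im[\vec{B},\vec{A}\vec{B}]$ has dimension $2p$. It is therefore the common kernel of $n-2p\geq2$ independent linear forms $f_1,\dots,f_{n-2p}$ on $\R^n$. Put $g_j(\vec{x})=f_j(\vec{A}\vec{x})$ and consider the polynomials
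\begin{align*}
d_j=f_1g_j-f_jg_1\,.
\end{align*}
Suppose that all of them are zero. Then the irreducible polynomial $f_1$ divides $f_2g_1$ but not $f_2$, so $g_1=\lambda f_1$ for some $\lambda\in\R$. Cancelling $f_1$ in $d_j=0$ gives $g_j=\lambda f_j$ for all $j$, which means $\im(\vec{A}-\lambda\vec{I})\subseteq\mathcal{W}$. Hence $\rk[\vec{A}-\lambda\vec{I},\vec{B}]\leq2p<m+p$, contrary to Eq.~\eqref{equ:cond_b}. An index $j$ with $d_j\neq0$ can thus be fixed.

Let $\Lambda$ be the set of real $\lambda$ with $\rk[\vec{A}-\lambda\vec{I},\vec{B}]<n$. It consists of eigenvalues of $\vec{A}$, so it is finite. For each $\lambda\in\Lambda$ take a non-zero linear form $h_\lambda$ that vanishes on $\im[\vec{A}-\lambda\vec{I},\vec{B}]$. A finite product of non-zero real polynomials does not vanish everywhere, so there is a vector $\vec{b}\in\R^n$ with
\begin{align*}
d_j(\vec{b})\prod_{\lambda\in\Lambda}h_\lambda(\vec{b})\neq0\,.
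\end{align*}
This vector satisfies both requirements.
\begin{itemize}
\item[(a)] If $\alpha\vec{b}+\beta\vec{A}\vec{b}\in\mathcal{W}$, applying $f_1$ and $f_j$ gives two homogeneous equations for $\alpha,\beta$ with determinant $d_j(\vec{b})\neq0$. Thus $\alpha=\beta=0$, and $\rk[\vec{b},\vec{B},\vec{A}\vec{b},\vec{A}\vec{B}]=2p+2$.
\item[(b)] For $\lambda\in\Lambda$ the column $\vec{b}$ raises the rank of $[\vec{A}-\lambda\vec{I},\vec{B}]$ by one, because $h_\lambda(\vec{b})\neq0$. For every other real $\lambda$ this rank is already $2m\geq m+p+1$.
\end{itemize}

\subsection{Construction of the Transformation}\label{subsec:trafo}
Let Eq.~\eqref{equ:cond} hold. Applying Sec.~\ref{subsec:add} a total of $m-p$ times produces a matrix $\vec{F}=[\vec{N},\vec{B}]\in\R^{n\times m}$ for which $[\vec{A}\vec{F},\vec{F}]$ is invertible. Define $\vec{X}$ by
\begin{align}
\vec{X}^T[\vec{A}\vec{F},\vec{F}]=[\vec{I}_m,\vec{0}]\,.
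\label{equ:X}
\end{align}
Then $\vec{X}^T\vec{B}=\vec{0}$, and the matrix $\vec{T}$ of Eq.~\eqref{equ:T} satisfies
\begin{align*}
\vec{T}\,[\vec{A}\vec{F},\vec{F}]=\bmat{\vec{I}_m&\vec{0}\\ \vec{X}^T\vec{A}^2\vec{F}&\vec{I}_m}.
\end{align*}
So $\vec{T}$ is invertible, and the last $p$ columns of this identity read $\vec{T}\vec{B}=[\vec{0},\vec{I}_p]^T$. The mechanical normal form is therefore reached without a second transformation.

If orthonormal columns are wanted instead, the Gram--Schmidt process replaces $\vec{X}$ by $\vec{X}\vec{R}$ with an invertible matrix $\vec{R}$. This preserves $\vec{X}^T\vec{B}=\vec{0}$ and replaces $\vec{T}$ by the invertible matrix $\blkdiag(\vec{R}^T,\vec{R}^T)\,\vec{T}$. Altogether the following result has been obtained.

\begin{theorem}[Mechanical Normal Form, corrected]\label{thm:main}
For a real system as in Eq.~\eqref{equ:lti} with $n=2m$ states, $p\leq m$ inputs and $\rk\vec{B}=p$, the following statements are equivalent.
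\begin{itemize}
\item[(i)] There is a matrix $\vec{X}\in\R^{n\times m}$ with $\vec{X}^T\vec{X}=\vec{I}$, $\vec{B}^T\vec{X}=\vec{0}$ and $\rk[\vec{X},\vec{A}^T\vec{X}]=n$.
\item[(ii)] A state transformation brings the system to second order form.
\item[(iii)] A state transformation brings the system to mechanical normal form.
\item[(iv)] $\rk[\vec{B},\vec{A}\vec{B}]=2p$, and $\rk[\vec{A}-\lambda\vec{I},\vec{B}]\geq m+p$ for all $\lambda\in\R$.
\end{itemize}
For every $\vec{X}$ as in (i), the matrix $\vec{T}=[\vec{X},\vec{A}^T\vec{X}]^T$ is a transformation as in (ii).
\end{theorem}
\begin{proof}
The last sentence, and with it (i)$\Rightarrow$(ii), was checked after Eq.~\eqref{equ:T}. The implication (iii)$\Rightarrow$(ii) holds by definition, and (ii)$\Rightarrow$(iv) is Sec.~\ref{subsec:nec}. By Secs.~\ref{subsec:add} and~\ref{subsec:trafo}, (iv) implies (iii) and (i).
\end{proof}

\section{Numerical Implementation}
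Eq.~\eqref{equ:cond_b} has to be tested only at the real eigenvalues of $\vec{A}$. For a controllable system the matrix $[\vec{A}-\lambda\vec{I},\vec{B}]$ has rank $n$ for every $\lambda$ \citep{hautus1969}, so that Eq.~\eqref{equ:cond_a} alone decides.

The additional columns can also be chosen all at once. With $\vec{F}=[\vec{N},\vec{B}]$, the determinant of $[\vec{A}\vec{F},\vec{F}]$ is a polynomial in the entries of $\vec{N}\in\R^{n\times(m-p)}$. By Sec.~\ref{subsec:trafo} and Thm.~\ref{thm:main}, this polynomial is non-zero exactly when the normal form exists. In that case one may draw $\vec{N}$ with independent standard normal entries, solve Eq.~\eqref{equ:X} and form $\vec{T}$ from Eq.~\eqref{equ:T}. In exact arithmetic this succeeds with probability one and takes $O(n^3)$ operations. By comparison, the implementation of \citet{mayet2021} solves a linear system in $n^2$ unknowns and then searches for an invertible solution by optimization. No statement is made here about the conditioning of $\vec{T}$.

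\section{Conclusion}
For a real linear system with $2m$ states and $p\leq m$ independent inputs, the mechanical normal form exists exactly under the two conditions of Eq.~\eqref{equ:cond}. Their necessity is read off from the normal form. Their sufficiency follows from a single induction step, which adds an input and leads to a fully actuated system. The appendices, which the proof does not use, compare the result with the original statement.

\appendix
\section{Relation to the Original Criterion}\label{app:relation}
Let the columns of $\vec{U}_{B,1}$ and $\vec{U}_{B,2}$ be orthonormal bases of $\im\vec{B}$ and $\ker\vec{B}^T$. Put $\vec{K}=\vec{U}_{B,2}^T\vec{A}\vec{U}_{B,1}$, and let the columns of $\vec{U}_{K,1}$ and $\vec{U}_{K,2}$ be orthonormal bases of $\im\vec{K}$ and $\ker\vec{K}^T$. The three blocks
\begin{align*}
\vec{U}_1=\vec{U}_{B,1}\,,\qquad \vec{U}_2=\vec{U}_{B,2}\vec{U}_{K,1}\,,\qquad \vec{U}_3=\vec{U}_{B,2}\vec{U}_{K,2}
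\end{align*}
form an orthogonal matrix $\vec{U}=[\vec{U}_1,\vec{U}_2,\vec{U}_3]$. Define $\vec{G}=\vec{U}_3^T\vec{A}\vec{U}_3$ and $\vec{H}=\vec{U}_3^T\vec{A}\vec{U}_2$. None of the ranks below depends on the choice of bases. \citet[Thm.~2.1]{mayet2021} assert that statement (i) of Thm.~\ref{thm:main} is equivalent to
\begin{align}
\rk\vec{K}=p\qquad\text{and}\qquad\rk\vec{G}\geq m-p\,.
\label{equ:orig}
\end{align}

Since $\rk[\vec{B},\vec{A}\vec{B}]=\rk[\vec{U}_1,\vec{A}\vec{U}_1]=p+\rk\vec{K}$, the first of these conditions is Eq.~\eqref{equ:cond_a}. When it holds,
\begin{align*}
\vec{U}^T[\vec{B},(\vec{A}-\lambda\vec{I})\vec{U}]=
\bmat{\vec{U}_1^T\vec{B}&\ast&\ast&\ast\\
\vec{0}&\vec{U}_{K,1}^T\vec{K}&\ast&\ast\\
\vec{0}&\vec{0}&\vec{H}&\vec{G}-\lambda\vec{I}},
\end{align*}
where $\vec{U}_1^T\vec{B}$ and $\vec{U}_{K,1}^T\vec{K}$ are invertible $p\times p$ matrices. Hence $\rk[\vec{A}-\lambda\vec{I},\vec{B}]=2p+\rk[\vec{H},\vec{G}-\lambda\vec{I}]$, and Eq.~\eqref{equ:cond} is equivalent to
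\begin{align}
\rk\vec{K}=p\qquad\text{and}\qquad\rk[\vec{H},\vec{G}-\lambda\vec{I}]\geq m-p\quad\text{for all }\lambda\in\R\,.
\label{equ:corr}
\end{align}
The original criterion thus omits the block $\vec{H}$ and tests only $\lambda=0$.

If $\rk\vec{K}<p$, both Eq.~\eqref{equ:orig} and Eq.~\eqref{equ:corr} fail. If $\rk\vec{K}=p$, the matrix $\vec{G}$ has order $2(m-p)$. Its eigenspaces are independent, so at most one real $\mu$ satisfies $\rk(\vec{G}-\mu\vec{I})<m-p$. If there is no such $\mu$, both criteria hold. If there is one, Eq.~\eqref{equ:orig} holds exactly when $\mu\neq0$, whereas Eq.~\eqref{equ:corr} holds exactly when $\rk[\vec{H},\vec{G}-\mu\vec{I}]\geq m-p$. Together with Thm.~\ref{thm:main} this proves the original theorem for every system for which it is true.

\begin{corollary}\label{cor:orig}
Under the hypotheses of Thm.~\ref{thm:main}, Eq.~\eqref{equ:orig} is equivalent to statements (i)--(iii), with exactly the following exceptions: $\rk\vec{K}=p$, the matrix $\vec{G}$ has a real eigenvalue $\mu$ of geometric multiplicity greater than $m-p$, and either
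\begin{itemize}
\item[1.] $\mu\neq0$ and $\rk[\vec{H},\vec{G}-\mu\vec{I}]<m-p$, so that Eq.~\eqref{equ:orig} holds but no transformation exists, or
\item[2.] $\mu=0$ and $\rk[\vec{H},\vec{G}]\geq m-p$, so that a transformation exists but Eq.~\eqref{equ:orig} fails.
\end{itemize}
\end{corollary}

\section{Counterexamples to the Original Criterion}\label{app:examples}
Both exceptions of Cor.~\ref{cor:orig} occur for $m=2$ and $p=1$, and they can be verified without Thm.~\ref{thm:main}. With the unit vectors $\vec{e}_1,\dots,\vec{e}_4$ let
\begin{align*}
\vec{A}=\bmat{0&0&0&0\\ 1&0&0&0\\ 0&a&c&0\\ 0&0&0&c},\quad \vec{B}=\vec{e}_1\,,
\qquad\text{so that}\qquad
\vec{K}=\bmat{1\\0\\0},\quad \vec{H}=\bmat{a\\0},\quad \vec{G}=c\,\vec{I}_2
\end{align*}
in the standard bases. Here Eq.~\eqref{equ:orig} holds if and only if $c\neq0$.

\subsection{Case 1: The Criterion Is Not Sufficient}
Take $a=0$ and $c=1$, so that Eq.~\eqref{equ:orig} holds. Let $\vec{X}\in\R^{4\times2}$ have rank two with $\vec{B}^T\vec{X}=\vec{0}$. The planes $\im\vec{X}$ and $\operatorname{span}(\vec{e}_3,\vec{e}_4)$ both lie in the three-dimensional space $\vec{e}_1^\perp$, so they share a vector $\vec{X}\vec{v}\neq\vec{0}$. On the second plane $\vec{A}^T$ is the identity. Hence $\vec{A}^T\vec{X}\vec{v}=\vec{X}\vec{v}$, and $[\vec{X},\vec{A}^T\vec{X}]$ is singular for every admissible $\vec{X}$. The case analysis in App.~C of \citet{mayet2021} does not cover $\vec{G}=\vec{I}_2$.

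\subsection{Case 2: The Criterion Is Not Necessary}
Take $a=1$ and $c=0$, so that Eq.~\eqref{equ:orig} fails. The matrix $\vec{X}=[\vec{e}_3,(\vec{e}_2+\vec{e}_4)/\sqrt2]$ has orthonormal columns and satisfies $\vec{B}^T\vec{X}=\vec{0}$. Since $\vec{A}^T\vec{X}=[\vec{e}_2,\vec{e}_1/\sqrt2]$, the matrix $[\vec{X},\vec{A}^T\vec{X}]$ is invertible. In \citet{mayet2021} the bound on $\rk\vec{G}$ is derived only for matrices of the special form $\vec{X}=[\vec{U}_2,\vec{U}_3\vec{Z}]$, which excludes this solution.

\end{document}
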